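# A Short Convergence Proof for a Smoothing Newton Method for Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qi, Tam and Wu proposed a smoothing Newton method for the KKT system of a semi-infinite program. We give a short, self-contained proof of its convergence. If a level set is bounded and the smoothed Jacobians are nonsingular on it, one monotone quantity shows that the residual tends to zero. If the iterates at which the smoothing parameter is reduced accumulate at a regular zero, one algebraic identity gives Q-superlinear convergence, and R-quadratic convergence when the second derivatives of the data are locally Lipschitz. In the latter case the rate is Q-quadratic under strict complementarity, or when the index set is given by affine constraints. An example shows that the Q-quadratic rate asserted in the original proof is false in general.

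**Key words:** Semi-infinite programming, Smoothing Newton method, Fischer–Burmeister function, Rate of convergence

## 1. Introduction

A semi-infinite programming (SIP) problem has finitely many variables and infinitely many constraints. Such problems occur in approximation, control and engineering design [5]. We consider

$$\min\{f(x) : g(x,v)\le 0\ \ \forall v\in V\},\qquad V=\{v\in R^m : c_j(v)\le 0,\ j=1,\dots,q\},\tag{1}$$

where $x\in R^n$, the set $V$ is compact, and $f$, $g$, $c_j$ are twice continuously differentiable.

Discretization and reduction methods solve (1) through a sequence of nonlinear programs. An alternative is to fix the number $p$ of active indices and write the first order conditions as a nonsmooth equation $H(z)=0$. Feasibility of the resulting $x$ is then checked separately. Qi, Wu and Zhou [11] solved such equations by semismooth Newton methods, and Li, Qi, Tam and Wu [7] by a smoothing Newton method. Later variants [8, 9] build feasibility into the system.

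The main result of [7], Theorems 5 and 6 there, is the global and superlinear/quadratic convergence of that method. Its proof follows Chen, Qi and Sun [2], whose scheme was also developed by Kanzow and Pieper [6]. For global convergence, the iterations are cut into blocks on which the smoothing parameter is constant, and a recursion between the blocks is solved. For the rate, the distance from the smoothed Jacobian to a generalized Jacobian at each iterate is estimated and combined with semismoothness.

In this paper we replace these two arguments by two observations.

* The quantity $\|H^{\epsilon_k}(z_k)\|+\mu\epsilon_k$, defined in Section 2, never increases, even when the smoothing parameter $\epsilon_k$ changes. This removes the blocks and the recursion.
* The contribution of the kink of the Fischer–Burmeister function to the Newton error is given by the exact formula (4). This removes the Jacobian consistency estimates and the theory of semismooth functions.

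We use the hypotheses of [7], with a smaller level set. Boundedness of the level set and nonsingularity of the smoothed Jacobians on it give global convergence. Regularity of an accumulation point of the updating iterates gives Q-superlinear convergence. Locally Lipschitz second derivatives then give quadratic convergence.

The word "quadratic" needs care. Theorem 6 of [7] does not specify its sense, but the proof asserts $\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^2)$ for all large $k$. We do not prove this inequality in general, because it is false. We prove the R-quadratic rate under the hypotheses just listed. We prove the Q-quadratic rate if, in addition, strict complementarity holds, or the $c_j$ are affine, or $\epsilon_k$ is chosen small enough.

Several ingredients are borrowed. Adding a multiple of the smoothing parameter to a smoothed objective is a known device in nonsmooth minimization; see Bian and Chen [1]. Qi, Sun and Zhou [10] obtain a single merit function for a different algorithm by treating the parameter as an unknown. The level set constant $1+\alpha$ appears in [2]. The descent and unit step computations are those of [2, 7]. Formula (4) rests on homogeneity, which also underlies the strong semismoothness of the Fischer–Burmeister function [4], and a related expression occurs in [7, (24)]. The only external result we use beyond calculus is Clarke's chain rule.

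Section 2 states the method, and Section 3 contains the whole convergence proof. The last two sections are supplements on the Q-quadratic rate: Section 4 gives the counterexample and Section 5 treats affine $c_j$.

## 2. The Reformulation and the Smoothing Newton Method

Norms are Euclidean. For $y\in R^2$ and $\epsilon\ge0$, let

$$\phi^\epsilon(y)=\sqrt{|y|^2+\epsilon^2}-y_1-y_2 .$$

Then $\phi=\phi^0$ is the Fischer–Burmeister function, which vanishes exactly when $\min\{y_1,y_2\}=0$. Put $\mu=n+(1+m+q)p$ and $z=(x,u,v^1,\dots,v^p,w^1,\dots,w^p)\in R^\mu$. Define

$$H^\epsilon(z)=\begin{pmatrix}\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i)\\ \phi^\epsilon(u_i,-g(x,v^i))\\ -u_i\nabla_vg(x,v^i)+\sum_{j=1}^q w^i_j\nabla c_j(v^i)\\ \phi^\epsilon(w^i_j,-c_j(v^i))\end{pmatrix},\tag{2}$$

where the last three blocks run over $i\le p$ and the last also over $j\le q$. Let $H=H^0$, and let $J^\epsilon(z)$ be the Jacobian of $H^\epsilon$ for $\epsilon>0$.

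We call the $C^2$ maps $z\mapsto(u_i,-g(x,v^i))$ and $z\mapsto(w^i_j,-c_j(v^i))$ the **pairs**. Each component of $H^\epsilon$ is either a $C^1$ function independent of $\epsilon$, or $\phi^\epsilon(y(z))$ for a pair $y$. Hence $H$ is locally Lipschitz, and

$$\|H^\epsilon(z)-H^{\epsilon'}(z)\|\le\mu|\epsilon-\epsilon'|.\tag{3}$$

For $\epsilon>0$ write $r=|y|$, $s=\sqrt{r^2+\epsilon^2}$ and $\mathbf 1=(1,1)^T$. Then $\nabla\phi^\epsilon(y)=y/s-\mathbf 1$ has norm less than $3$, and

$$\phi(y)-\nabla\phi^\epsilon(y)^Ty=r-\frac{r^2}{s}=\frac{r\epsilon^2}{s(s+r)}.\tag{4}$$

This is zero if $r=0$, and lies between $0$ and $\epsilon^2/(2r)$ otherwise.

Let $\partial_CH(z)$ be the set of matrices whose $i$th row belongs to the Clarke generalized gradient $\partial H_i(z)$ for each $i$. The chain rule for a finite convex function composed with a $C^1$ map [3, Theorem 2.3.10] gives

$$\partial(\phi\circ y)(z)=\{(\zeta-\mathbf 1)^Ty'(z)\},\tag{5}$$

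where $\zeta=y(z)/|y(z)|$ if $y(z)\ne0$, and $\zeta$ ranges over the closed unit disc if $y(z)=0$.

A zero $z^*$ of $H$ is **regular** if every matrix in $\partial_CH(z^*)$ is nonsingular. A pair $y$, and the corresponding component of $H$, are **degenerate** at $z^*$ if $y(z^*)=0$. Strict complementarity means that no pair is degenerate.

Finally, let $\xi(z)$ be the least nonzero value of $|y(z)|$ over all pairs, with $\min\emptyset=\infty$. We abbreviate $h_k=\|H(z_k)\|$.

**ALGORITHM** ([7, Algorithm 3]). *Take $\alpha\in(0,1/2)$, $\rho\in(0,1)$, $\sigma\in(0,(1-\alpha)/2)$, a point $z_0$, and $0<\epsilon_0<\alpha h_0/(2\mu)$. For $k=0,1,\dots$ do the following.*

**Step 1** *Solve $J^{\epsilon_k}(z_k)d_k=-H(z_k)$.*

**Step 2** *Put $z_{k+1}=z_k+\lambda_kd_k$, where $\lambda_k$ is the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with*

$$\|H^{\epsilon_k}(z_k+\lambda d_k)\|^2-\|H^{\epsilon_k}(z_k)\|^2\le-2\sigma\lambda h_k^2.\tag{6}$$

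*Stop if $h_{k+1}=0$.*

**Step 3** *If $h_{k+1}\ge\alpha h_k+\mu\epsilon_k/\alpha$, put $\epsilon_{k+1}=\epsilon_k$. Otherwise choose*

$$0<\epsilon_{k+1}\le\min\Big\{\frac{\epsilon_k}2,\ \xi(z_{k+1})\epsilon_k,\ \frac{\alpha h_{k+1}}{2\mu}\Big\}.\tag{7}$$

If the algorithm stops, it has found a zero, so we consider only runs that do not stop. Let

$$K=\{0\}\cup\{k\ge1 : h_k<\alpha h_{k-1}+\mu\epsilon_{k-1}/\alpha\}.$$

The choice of $\epsilon_0$ and the two branches of Step 3 give directly

$$\mu\epsilon_k\le\alpha h_k\ \text{ for all }k,\qquad 2\mu\epsilon_k\le\alpha h_k\ \text{ for }k\in K.\tag{8}$$

## 3. Global and Superlinear Convergence

**ASSUMPTION A.** *The set $\Omega=\{z:\|H(z)\|\le(1+\alpha)h_0\}$ is bounded, and $J^\epsilon(z)$ is nonsingular for $z\in\Omega$ and $0<\epsilon\le\epsilon_0$.*

Assumption 4 of [7] requires this on the larger level set with constant $(1+2\alpha)/(1-2\alpha)$. It is printed with $\epsilon<\epsilon_0$, but the endpoint must be included there too, since the first Newton equation uses it.

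### 3.1. GLOBAL CONVERGENCE

**THEOREM 1.** *Under Assumption A the algorithm is well defined, $\{z_k\}\subset\Omega$, the set $K$ is infinite, $\epsilon_k\to0$, and $H(z_k)\to0$. In particular, every accumulation point of $\{z_k\}$ is a zero of $H$.*

*Proof.* Put $P_k=\|H^{\epsilon_k}(z_k)\|+\mu\epsilon_k$. By (3),

$$h_k\le P_k\le h_k+2\mu\epsilon_k,\tag{9}$$

so $P_0\le(1+\alpha)h_0$. Suppose that $P_k\le P_0$. Then $z_k\in\Omega$, so $d_k$ exists. By (3) and (8), the function $\theta_k=\|H^{\epsilon_k}\|^2$ satisfies

$$\nabla\theta_k(z_k)^Td_k=-2H^{\epsilon_k}(z_k)^TH(z_k)\le-2(1-\alpha)h_k^2.\tag{10}$$

As $\sigma<1-\alpha$, the line search terminates. Now (3) and (6) give

$$P_{k+1}\le\|H^{\epsilon_k}(z_{k+1})\|+\mu(\epsilon_k-\epsilon_{k+1})+\mu\epsilon_{k+1}\le P_k .$$

By induction the algorithm is well defined, it stays in $\Omega$, and $P_k$ decreases to a limit $P\ge0$.

Suppose that $K$ is finite. For large $k$ we then have $\epsilon_k=\epsilon$ and $\theta_k=\theta$ fixed, and $h_k\ge\mu\epsilon/\alpha$ by (8). The $d_k$ are bounded, since $J^\epsilon$ is continuous and nonsingular on the compact set $\Omega$. By (10) and the uniform continuity of $\nabla\theta$ on bounded sets,

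$$\theta(z_k+\lambda d_k)-\theta(z_k)\le-2(1-\alpha)\lambda h_k^2+o(\lambda)\quad(\lambda\downarrow0)$$

uniformly in $k$. So (6) holds for all $\lambda$ below a fixed threshold, and $\inf\lambda_k>0$. Thus $\theta(z_k)\ge0$ drops by a fixed positive amount at every step, which is impossible.

Hence $K$ is infinite. Then $\epsilon_k\to0$ by (7), and $h_k\to P$ by (9). Letting $k\to\infty$ in the inequality defining $K$ gives $P\le\alpha P$. Therefore $P=0$. □

### 3.2. SUPERLINEAR CONVERGENCE

Since $2\sigma<1-\alpha$, we can fix $\gamma\in(0,\alpha)$ with $(1-\alpha/2)^2-(\gamma+\alpha/2)^2\ge2\sigma$.

**LEMMA 2.** *If $k\in K$ and $\|H(z_k+d_k)\|\le\gamma h_k$, then $\lambda_k=1$ and $k+1\in K$.*

*Proof.* By (3) and (8),

$$\|H^{\epsilon_k}(z_k+d_k)\|\le(\gamma+\alpha/2)h_k,\qquad\|H^{\epsilon_k}(z_k)\|\ge(1-\alpha/2)h_k.$$

So (6) holds with $\lambda=1$, and $h_{k+1}\le\gamma h_k<\alpha h_k$. □

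We say that the **Lipschitz case** holds if the second derivatives of $f$, $g$ and the $c_j$ are locally Lipschitz.

**LEMMA 3.** *Let $z^*$ be a regular zero of $H$.*

*(i) There is $M$ such that $\|J^\epsilon(z)^{-1}\|\le M$ for all $(z,\epsilon)$ near $(z^*,0)$ with $\epsilon>0$.*

*(ii) Let $0<\mu\epsilon\le\|H(z)\|$ and $d=-J^\epsilon(z)^{-1}H(z)$. As $e=\|z-z^*\|\to0$, uniformly in $\epsilon$,*

$$\|z+d-z^*\|\le o(e)+M\sum_y\frac{\epsilon^2}{|y(z)|},\tag{11}$$

*where the sum is over the degenerate pairs with $y(z)\ne0$. In the Lipschitz case, $o(e)$ can be replaced by $O(e^2)$.*

*Proof.* Each nondegenerate component of $H^\epsilon(z)$ is a $C^1$ function of $(z,\epsilon)$ near $(z^*,0)$. In the Lipschitz case its gradient is Lipschitz there.

(i) The matrices $J^\epsilon(z)$ are bounded near $(z^*,0)$. If (i) failed, they would have a singular limit along some sequence $(z,\epsilon)\to(z^*,0)$. The nondegenerate rows of this limit are $\nabla H_i(z^*)^T$. The degenerate rows are limits of $(y(z)/s-\mathbf 1)^Ty'(z)$ with $|y(z)/s|\le1$, so they have the form (5). The limit thus lies in $\partial_CH(z^*)$, contradicting regularity.

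(ii) Note that $\epsilon=O(e)$, and that

$$z+d-z^*=-J^\epsilon(z)^{-1}R,\qquad R=H(z)-J^\epsilon(z)(z-z^*).$$

In a nondegenerate component, both terms of $R_i$ equal $\nabla H_i(z^*)^T(z-z^*)$ up to $o(e)$, and up to $O(e^2)$ in the Lipschitz case. For a degenerate pair, $y'(z)(z-z^*)=y(z)+O(e^2)$, and so

$$R_i=\phi(y(z))-\nabla\phi^\epsilon(y(z))^Ty(z)+O(e^2).$$

Now (4) and (i) give (11). □

**THEOREM 4.** *Let Assumption A hold, and let $z^*$ be an accumulation point of $\{z_k\}_{k\in K}$ at which every matrix in $\partial_CH(z^*)$ is nonsingular. Put $e_k=\|z_k-z^*\|$.*

*(i) The whole sequence converges to $z^*$ Q-superlinearly, and $\lambda_k=1$ and $k\in K$ for all large $k$.*

*(ii) In the Lipschitz case, $E_k=e_k+\epsilon_{k-1}^2$ satisfies $E_{k+1}=O(E_k^2)$. Hence $z_k\to z^*$ R-quadratically.*

*(iii) In the Lipschitz case, $e_{k+1}=O(e_k^2)$ provided that $\epsilon_k^2=O(\xi(z_k)h_k^2)$. This condition holds automatically under strict complementarity.*

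*Proof.* By Theorem 1, $z^*$ is a regular zero and $\epsilon_k\to0$. Let $0<k\in K$. For a degenerate pair with $y(z_k)\ne0$, (7) gives

$$\epsilon_k^2/|y(z_k)|\le\epsilon_{k-1}^2|y(z_k)|=O(\epsilon_{k-1}^2e_k).$$

So (8) and (11) yield, for $z_k$ near $z^*$,

$$\|z_k+d_k-z^*\|\le o(e_k)+O(\epsilon_{k-1}^2e_k).\tag{12}$$

Let $\Lambda>0$ be a Lipschitz constant of $H$ near $z^*$, and let $\kappa=\min\{1/2,\gamma/(2\Lambda M)\}$. There is a small $\delta>0$ such that the right side of (12) is at most $\kappa e_k$ for all large $k\in K$ with $e_k\le\delta$. For such $k$ we have $e_k\le\|d_k\|+e_k/2$. Hence $e_k\le2Mh_k$, and

$$\|H(z_k+d_k)\|\le\Lambda\kappa e_k\le\gamma h_k.$$

By Lemma 2, $\lambda_k=1$, $k+1\in K$ and $e_{k+1}\le e_k/2$. Thus $k+1$ is again such an index. One such index exists by hypothesis, so all later indices qualify and $z_k\to z^*$. Now (12) gives $e_{k+1}=o(e_k)$, which proves (i).

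In the Lipschitz case, (12) reads $e_{k+1}=O(e_kE_k)$. Also $\epsilon_k=O(h_k)=O(e_k)$ by (8). Hence $E_{k+1}=O(E_k^2)$. Since $e_k\le E_k\to0$, this proves (ii).

Under the condition in (iii), the sum in (11) is $O(h_k^2)=O(e_k^2)$. Under strict complementarity, $\xi(z_k)$ is bounded away from zero, so the condition follows from (8). □

The condition in (iii) can always be met by also requiring $\epsilon_{k+1}\le h_{k+1}\sqrt{\xi(z_{k+1})}$ in (7).

## 4. A Counterexample to the Q-Quadratic Rate

The Jacobian estimate [7, (35)] is of order $\epsilon_{k-1}$, which need not be $O(e_k)$. The next result shows that this gap cannot be closed for all choices allowed by (7).

**THEOREM 5.** *For all admissible $\alpha,\rho,\sigma$ there are a problem (1) with $C^\infty$ data and $V=[0,1]$, and a run of the algorithm satisfying the hypotheses of Theorem 4, such that*

$$\limsup_{k\to\infty}\,e_{k+1}/e_k^{\nu}=\infty\quad\text{for every }\nu>1.$$

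*Assumption A holds for this run even on the larger level set of [7].*

*Proof.* Take $n=2$, $m=p=q=1$ and $c(v)=v^4-v$. Choose $F\in C^\infty(R)$ such that $F'$ has compact support, $F'(t)=tc'(t)$ for $|t|\le1/3$, and $F'(t)<0$ on $(0,1]$. Put

$$f(x)=F(x_2)-x_1,\qquad g(x,v)=x_1+F(v)-F(x_2)+\tfrac14(x_2-v)^2 .$$

With $z=(x_1,x_2,u,v,w)$ we have

$$H(z)=\begin{pmatrix}u-1\\(1-u)F'(x_2)+\frac u2(x_2-v)\\ \phi(u,-g(x,v))\\ wc'(v)-uF'(v)+\frac u2(x_2-v)\\ \phi(w,v-v^4)\end{pmatrix}.$$

*The hypotheses.* The point $z^*=(0,0,1,0,0)$ is a zero of $H$. By (5), a null vector $\Delta z$ of a matrix in $\partial_CH(z^*)$ satisfies

$$\Delta u=\Delta x_1=0,\qquad\Delta x_2=\Delta v=\Delta w,\qquad(\zeta_1+\zeta_2-2)\Delta v=0$$

with $|\zeta|\le1$. So $\Delta z=0$, and $z^*$ is regular.

Next, $|\phi(a,b)|\ge\frac12|\min\{a,b\}|$. Indeed, $\phi(a,b)\ge-\min\{a,b\}$ always, while for $a,b\ge0$ not both zero,

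$$|\phi(a,b)|=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\in\big[\tfrac12\min\{a,b\},\ \min\{a,b\}\big].\tag{13}$$

Consider any sequence along which $H(z)\to0$. As $F'$ is bounded, we obtain in turn

$$u\to1,\quad x_2-v\to0,\quad g\to0,\quad wc'(v)-F'(v)\to0,\quad\min\{w,v-v^4\}\to0 .$$

So $v$ and $x_2$ are bounded and $x_1\to0$. Also $w$ is bounded, because $c'\ne0$ at the two zeros of $c$. At a limit point, $v\in[0,1]$ and $wc'(v)=F'(v)$. If $v>0$, then $F'(v)<0$ forces $w>0$ and hence $v=1$, contradicting $c'(1)>0$. So $v=0$, and then $w=0$. Thus $z\to z^*$.

The level sets of $\|H\|$ therefore shrink to $z^*$ as the level tends to zero. By Lemma 3(i), Assumption A holds, with either level constant, whenever $h_0$ is small enough.

*An invariant line.* Let $z(t)=(0,t,1,t,t)$ for $0<t\le1/4$. Along this line the first four components of $H^\epsilon$ are constant, and those of $H$ vanish. The last component is $\phi^\epsilon(y(t))$, where $y(t)=(t,b)$ and $b=t-t^4$. With $r$ and $s$ as in (4), its derivative is $-D$, where

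$$D=(1-t/s)+(1-4t^3)(1-b/s)>0.$$

So, whenever $J^\epsilon(z(t))$ is nonsingular, the full Newton step leads from $z(t)$ to $z(T)$, where $T=t+\phi(y(t))/D$. Since $ty'(t)=y(t)-(0,3t^4)$, formula (4) gives

$$T(t,\epsilon)=A\,\frac{\epsilon^2}{t}-B\,t^4,\qquad A=\frac{tr}{s(s+r)D},\quad B=\frac{3(1-b/s)}{D}.\tag{14}$$

For $0\le\epsilon\le t$ we have $4t/3\le r\le s\le2t$ and $1/4\le D\le2$. Hence $A$ and $B$ are continuous and lie in $[1/16,16]$. Moreover $\xi(z(t))=r\ge t$, and $t/3\le\|H(z(t))\|\le t$ by (13).

*The run.* Fix a small $\eta\le1/512$ and put $t_0=\epsilon_{-1}=\eta$. Suppose that $0<t_k\le\epsilon_{k-1}\le\eta$. By (14),

$$T(t_k,0)<0,\qquad T(t_k,t_k\epsilon_{k-1})\ge t_k\epsilon_{k-1}^2/32,\tag{15}$$

and

$$T(t_k,\epsilon)\le16\eta\epsilon\le16\eta^2t_k\quad\text{for }0\le\epsilon\le t_k\epsilon_{k-1}.\tag{16}$$

Set $t_{k+1}=T(t_k,\epsilon_k)$, with $\epsilon_k$ chosen as follows.

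* For odd $k$, take $\epsilon_k=t_k\epsilon_{k-1}$.
* For even $k$, take $\epsilon_k$ slightly larger than the largest zero of $T(t_k,\cdot)$ in $(0,t_k\epsilon_{k-1})$, so that $0<t_{k+1}\le\exp(-1/\epsilon_k)$. This is possible by (15) and continuity.

In both cases $0<t_{k+1}\le\epsilon_k\le\eta$ by (16), so the construction continues.

Put $z_k=z(t_k)$. Then $h_0\le\eta$, and

$$\epsilon_k\le t_k\epsilon_{k-1}\le\min\{\epsilon_{k-1}/2,\ \xi(z_k)\epsilon_{k-1},\ 3\eta h_k\},\qquad h_{k+1}\le48\eta^2h_k .$$

For small $\eta$, therefore, $\epsilon_0$ is admissible, (7) holds, and Lemma 2 applies at every step. So this is a run of the algorithm in which $K$ contains every index, and $e_k=\sqrt3\,t_k\to0$. For odd $k$, (15) gives

$$\frac{t_{k+1}}{t_k^\nu}\ge\frac{\epsilon_{k-1}^2}{32}\exp\Big(\frac{\nu-1}{\epsilon_{k-1}}\Big)\to\infty .\qquad\square$$

## 5. A Special Case

The example describes $[0,1]$ by a nonlinear constraint. When $V$ is described by affine constraints, as in [7, Section 6], the Q-quadratic rate holds for the algorithm of Section 2 without strict complementarity.

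**THEOREM 6.** *Assume the hypotheses of Theorem 4 and the Lipschitz case. If every $c_j$ is affine, then $e_{k+1}=O(e_k^2)$.*

*Proof.* We first show that $u_i>0$ at $z^*$ for every $i$. Suppose that $u_i=0$, so that $\sum_jw^i_j\nabla c_j=0$ by (2). If $w^i\ne0$, the rows (5) of the pairs with $w^i_j>0$ are linearly dependent. If $w^i=0$, we may take $\zeta=(0,1)^T$ in (5) for all pairs with index $i$, and the columns belonging to $v^i$ then vanish. Both cases contradict regularity.

Every degenerate pair is therefore of the form $(w^i_j,-c_j(v^i))$, and is affine in $z$. If all degenerate pairs vanish at $z_k$ for all large $k$, the sum in (11) is empty and we are done.

Otherwise some degenerate pair $y$ has $r=|y(z_k)|>0$ at an index $k$ so large that, from then on, all steps are full, all indices lie in $K$, $\epsilon_{k-1}\le1$ and $|y(z_k)|\le1$. By (7), $\epsilon_k\le r$, so $s\le2r$. Since $y$ is affine, its row of the Newton equation and (4) give

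$$-\nabla\phi^{\epsilon_k}(y(z_k))^Ty(z_{k+1})=\frac{r\epsilon_k^2}{s(s+r)}\ge\frac{\epsilon_k^2}{6}.$$

Hence $|y(z_{k+1})|\ge\epsilon_k^2/18>0$, and by induction this holds at all later indices. As $|y(z_{k+1})|=O(e_{k+1})$, we get $E_{k+1}=O(e_{k+1})$. Theorem 4(ii) completes the proof. □
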